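# The Price of Distortion in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Distorted Linear Bandits problem of Cohen, Kaplan, Koren and Mansour (2021), each action is displaced before it is executed, and the learner sees the executed action together with its loss. For adversarial losses in dimension $d$, existing regret bounds multiply the size $\epsilon$ of the displacement by at least $\sqrt d$. We ask whether this is necessary when the displacement comes from a fixed unknown channel, as it does in the application to Markov Decision Processes. We show that it is not. The minimax regret over $T$ rounds is
$$\epsilon T+\widetilde\Theta(d\sqrt T),$$
with coefficient exactly one on the first term.

We also identify two separate sources of amplification. Letting the channel change in every round costs a factor $\widetilde\Theta(\sqrt d)$. Limiting the learner to polynomially many calls to a linear optimization oracle costs another factor $\widetilde\Theta(\sqrt d)$. Our main algorithm runs multiplicative weights over long batches, and recovers the cost of batching by betting on a random pair of actions.

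## 1 Introduction

A learner rarely has exact control over what it does. A motor misses its commanded position, and a policy tuned in a simulator visits different states in the real system. Cohen et al. (2021) modeled this with *Distorted Linear Bandits* (DLB). The learner chooses a vector $y_t\in\mathbb R^d$, a random vector $\hat z_t$ with mean close to $y_t$ is executed, and the learner observes both $\hat z_t$ and the adversarial loss $\ell_t\cdot\hat z_t$. They used this model to obtain $\sqrt K$ regret over $K$ episodes of an online MDP with aggregate bandit feedback.

Their algorithms leave two features of the problem unused. First, the loss estimators regress on the intended action $y_t$, although the executed action is available. Second, the distortion in an MDP is the same random map in every episode: it sends an occupancy measure to a trajectory of the corresponding policy. We call such a map a *channel*. This suggests a question.

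> How much regret does a distortion of size $\epsilon$ cause, if it comes from a fixed channel and the learner sees its output?

Call the coefficient of $\epsilon T$ in a regret bound the *price of distortion*. The best previous guarantees treat the distortion as misspecification of the losses. They give price $\widetilde O(\sqrt d)$ with unlimited computation (Liu et al., 2024), and price $\widetilde O(d)$ with polynomially many linear optimization calls (van Erven et al., 2025).

If the loss vector is constant, one can avoid amplification by regressing on the executed actions. Adversarial losses are harder. The usual estimator needs the covariance of the executed action, which is unknown and moves whenever the learner updates. The channel itself cannot be learned, since it may act arbitrarily on each of exponentially many actions.

We nevertheless obtain price one, and we determine the price in three neighboring settings:

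| | fixed channel | changing channel |
|---|---|---|
| decision set known, unlimited computation | exactly $1$ | $\widetilde\Theta(\sqrt d)$ |
| polynomially many oracle calls | $\widetilde\Theta(\sqrt d)$ | $\widetilde\Theta(d)$ |

The upper bounds in the right column are the two results just cited. All other bounds are proved here. The remaining regret is $\widetilde O(d\sqrt T)$ in three of the cells. In the lower-left cell we obtain only $\widetilde O(d^{3/2}T^{7/8})$.

### 1.1 Summary of Contributions

- For $N$ actions and a fixed channel, we obtain regret $\epsilon T+O(\sqrt{dT\log N})$ and prove a matching lower bound. The guarantee survives $O(\log N)$ changes of the channel at unknown times.
- We give a simpler algorithm with constant price that does not know $\epsilon$ and runs in time polynomial in $N$, $d$ and $T$.
- We show that a changing channel and oracle access each cost a factor of about $\sqrt d$. In particular, the price attained by van Erven et al. (2025) is optimal among oracle-efficient algorithms, up to logarithms.
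- We apply the main result to episodic learning with aggregate feedback and an imperfect simulator.

Section 3 states the results, Section 4 analyzes the two fixed-channel algorithms, and Appendix A contains the remaining proofs.

### 1.2 Additional Related Work

The $\sqrt d$ amplification of misspecification goes back to Du et al. (2020) and Lattimore et al. (2020). In their model no executed action is revealed. Di and Gu (2026) study adversarial linear bandits under stronger corruptions, and Della Penna et al. (2016) study multi-armed bandits in which the executed arm is observed.

For MDPs with aggregate feedback, Lancewicki and Mansour (2025) and Levy et al. (2026) improved the tabular bounds. Liu, Wei and Zhou (2026) handle linear MDPs by treating the gap between intended and executed features as misspecification, at a price polynomial in the dimension.

Several of our tools come from earlier work. Sampling at random times within a batch appears in Awerbuch and Kleinberg (2004). Levy et al. (2026), following Kulkarni et al. (2026), avoid estimating visitation probabilities from a model, and they use exchangeability within a block to do so. Our estimator uses balancing weights (Donoho, 1994; Athey et al., 2018), which we analyze by a leave-one-out leverage argument (Forster and Warmuth, 2002). The max-min rule of Section 4.3 resembles pessimistic offline learning (Xie et al., 2021), and its analysis uses offset symmetrization (Liang et al., 2015).

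With full information, rare updates can be achieved by lazy resampling (Kalai and Vempala, 2005; Geulen et al., 2010). We use a bet on a random pair instead. Our oracle bounds adapt ideas from the approximation of radii of convex bodies (Brieden et al., 2001). Related lower bounds are known for approximately convex optimization (Risteski and Li, 2016).

## 2 Preliminaries

**Notation.** Let $\mathcal B$ be the unit $\ell_1$ ball of $\mathbb R^d$. We write $a_+=\max\{a,0\}$, and $\operatorname{clip}_c$ for projection onto $[-c,c]$. When a distribution $p$ on actions is understood, $\langle f\rangle$ and $\operatorname{Var}(f)$ denote the mean and variance of $f(y)$ for $y\sim p$.

**Random Orderings.** We use a standard variance bound for permutation statistics (Hoeffding, 1951). The proofs of this lemma and the next are in Appendix A.1.

**Lemma 1.** *Let $m\ge2$, let $g_1,\dots,g_m\in[-1,1]^d$ have average $\bar g$, and let $\pi$ be a uniformly random permutation of $[m]$. For fixed $a_1,\dots,a_m\in\mathbb R^d$, the sum $\sum_i(g_{\pi(i)}-\bar g)\cdot a_i$ has mean zero and second moment at most $2\sum_i\|a_i\|_1^2$.*

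**Multiplicative Weights.** We need the variance form of the usual guarantee.

**Lemma 2.** *Let $p_1$ be uniform on $N$ actions and let $p_{j+1}\propto p_je^{-\eta f_j}$, where $|f_j|\le2$ and $0<\eta\le1/4$. Then for every action $y^\star$, with the moments of $f_j$ taken under $p_j$,*
$$\sum_j\big(\langle f_j\rangle-\eta\operatorname{Var}(f_j)\big)\le\sum_jf_j(y^\star)+\frac{\log N}{\eta}.$$

**Offset Processes.** If $\Pi$ is the orthogonal projection onto a subspace $W$ and $c>0$, then
$$\sup_{a\in W}\big\{a\cdot\xi-c\|a\|_2^2\big\}=\frac{\|\Pi\xi\|_2^2}{4c}.\tag{1}$$
We also use the contraction inequality in the form of Meir and Zhang (2003). Let $\sigma_i$ be independent uniform signs, let $a_i$ and $c$ be bounded functions of a parameter $h$, and let $\varphi$ be $L$-Lipschitz on the range of the $a_i$. Then
$$\mathbb E\sup_h\Big\{c(h)+\sum_i\sigma_i\varphi(a_i(h))\Big\}\le\mathbb E\sup_h\Big\{c(h)+L\sum_i\sigma_ia_i(h)\Big\}.\tag{2}$$

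## 3 Setup and Overview of Results

### 3.1 Distorted Linear Bandits with a Fixed Channel

The learner has a compact decision set $\mathcal S\subseteq\mathcal B$. A *channel* $\nu$ assigns to each $y\in\mathcal S$ a distribution $\nu(y)$ on $\mathcal B$, whose mean we denote by $z(y)$. The channel is *$\epsilon$-bounded* if $\|z(y)-y\|_1\le\epsilon$ for all $y$. We assume no continuity, and a single outcome may be far from $y$.

Before play, the adversary fixes loss vectors $\ell_1,\dots,\ell_T\in[-1,1]^d$ and channels $\nu_1,\dots,\nu_T$, all hidden from the learner. In round $t$:

1. The learner picks $y_t\in\mathcal S$.
2. An outcome $\hat z_t\sim\nu_t(y_t)$ is drawn with fresh randomness. Its conditional mean is denoted by $z_t$.
3. The learner pays $\ell_t\cdot\hat z_t$, and observes this number and $\hat z_t$.

The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\ell_t\cdot\hat z_t-\min_{y\in\mathcal S}\sum_{t=1}^T\ell_t\cdot y.$$
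Let $M$ be a known upper bound on the number of rounds with $\nu_{t+1}\ne\nu_t$. A fixed channel is the case $M=0$. Our main result is the following.

**Theorem 3.** *Let $|\mathcal S|=N\ge2$, and suppose that the channels are $\epsilon$-bounded for a known $\epsilon$. There is an algorithm with*
$$\mathbb E[\mathrm{Reg}_T]\le\epsilon T+O\Big(\sqrt{dT(\log N+M)}\Big).$$

Any $\mathcal S$ contains a $1/T$-net in $\ell_1$ of size at most $(3T)^d$, and restricting to it costs at most one unit of regret. Hence a fixed channel admits regret $\epsilon T+O(d\sqrt{T\log(3T)})$ on every decision set.

The next result gives up the exact constant in return for adaptivity and a simpler computation.

**Theorem 4.** *Let $|\mathcal S|=N\ge2$ and $C=\sum_t\|z_t-y_t\|_1$. There is an algorithm that needs no bound on the distortion, runs in time $\mathrm{poly}(N,d,T)$, and has*
$$\mathbb E[\mathrm{Reg}_T]\le9\,\mathbb E[C]+O\Big(\sqrt{dT(\log N+M)}\Big).$$

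The assumptions of Cohen et al. (2021) include $\|z_t-y_t\|_1\le|z_t\cdot\epsilon_t|$ for vectors $\epsilon_t\in[0,\beta]^d$ with $\sum_t(\hat z_t\cdot\epsilon_t)^2\le B$. By Jensen and Cauchy–Schwarz these give $\mathbb E[C]\le\sqrt{BT}$. Their two bounds contain the terms $\beta d\sqrt{BT}$ and $d\vartheta\sqrt{BT}$, where $\vartheta$ is a barrier parameter. For a fixed channel, Theorem 4 replaces these terms by $9\sqrt{BT}$.

Both terms of Theorem 3 are needed simultaneously.

**Theorem 5.** *Let $d\ge3$, $\epsilon\le1/4$ and $T\ge d^2$. There are a set of $2^{d-2}$ actions and a fixed $\epsilon$-bounded channel such that every learner has, for some loss sequence,*
$$\mathbb E[\mathrm{Reg}_T]\ge\epsilon T+\frac{(d-2)\sqrt T}{8\pi}.$$

### 3.2 Changing Channels and Oracle Access

A *$q$-query learner* is not given $\mathcal S$. It may make $q$ calls in total to an oracle that returns a minimizer over $\mathcal S$ of a given linear function. It must play points of $\mathcal S$, and its computation is otherwise unlimited.

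**Theorem 6.** *Let $k=d-2\ge1$, $0<\epsilon\le1/(2d)$ and $\lambda=\sqrt{2\log(4(T+q))}$. In each case below, every learner has the stated expected regret on some instance with a convex decision set and deterministic $\epsilon$-bounded channels.*

- *(a) With $\mathcal S$ known (take $q=0$) and a changing channel: at least $\epsilon T\sqrt k/(2\lambda)$.*
- *(b) With $q$ queries and a fixed channel: at least $\epsilon T\sqrt k/(2\lambda)$.*
- *(c) With $q$ queries and a changing channel: at least $\epsilon Tk/(2\lambda^2)$.*

Taking $\epsilon=1/(2d)$ and $T$ a large polynomial in $d$ shows that no additive term $\mathrm{poly}(d)\,T^{1-c}$, with $c>0$ constant, can absorb these bounds. Parts (b) and (c) concern oracle access only. They do not rule out better efficient algorithms for explicitly described sets.

The price in part (b) is attained up to logarithms. We have not optimized the second term below.

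**Theorem 7.** *For a fixed $\epsilon$-bounded channel, there is a polynomial-time $O(T)$-query learner with*
$$\mathbb E[\mathrm{Reg}_T]\le O\big(\sqrt{d\log(2d)}\big)\,\epsilon T+\widetilde O(d^{3/2}T^{7/8}).$$

### 3.3 Aggregate Feedback with an Imperfect Simulator

Consider $K$ episodes of length $H$, with states $S$, actions $A$, and obliviously chosen losses $\ell_k(h,s,a)\in[0,1]$. The learner sees each trajectory and its total loss. The environment is the same in every episode and is reset between episodes, but it need not be Markov.

Let $x^\pi(h,s,a)$ be the probability that policy $\pi$ visits $(s,a)$ at step $h$. Suppose that a simulator supplies occupancy measures $\tilde x^\pi$ with $\|\tilde x^\pi-x^\pi\|_1\le\epsilon$ for each of $N$ policies.

**Corollary 8.** *The expected regret against the best of these policies in the real environment can be made at most $2\epsilon K+O\big(\sqrt{H^3|S||A|K\log N}\big)$.*

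**Proof.** Take the vectors $\tilde x^\pi/H$ as actions, keeping one policy for each distinct vector. The channel runs that policy and outputs the indicator vector of its trajectory, divided by $H$. This channel is fixed and $(\epsilon/H)$-bounded, in dimension $H|S||A|$. Apply Theorem 3 and multiply by $H$. Replacing the comparator $\tilde x^\pi$ by $x^\pi$ costs another $\epsilon K$. ∎

The term $2\epsilon$ per episode is also the usual guarantee for planning in the simulator with a known loss. Treating the simulator error as misspecification would multiply it by about $\sqrt{H|S||A|}$.

## 4 Algorithms for a Fixed Channel

Suppose that the learner holds its distribution fixed for $n$ rounds. The outcomes are then i.i.d., and we will see that they suffice to evaluate a typical action with bias $O(d/n)$ beyond its own distortion. However, holding the distribution fixed normally costs $\sqrt{nT\log N}$ in regret. Balancing the two costs gives only $T^{2/3}$.

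The cost of batching is the variance term in Lemma 2. When that variance is large, two random actions tend to have very different losses over the batch, and a two-armed bandit can profit from the difference. We devote a third of the rounds to this bet. Its profit cancels the variance term, so we can use a constant learning rate.

### 4.1 Reduction to a Single Batch

Both algorithms are instances of the following scheme. They differ in their *weight rule*.

> **Algorithm 1: Batched Multiplicative Weights with a Side Bet**
>
> **Input:** an integer $n\ge2$, a tolerance $\epsilon\ge0$, and a weight rule.
>
> **Initialize:** $\eta=1/200$, and $p_1$ uniform on $\mathcal S$.
>
> For each batch $j=1,\dots,\lfloor T/(3n)\rfloor$ of $3n$ consecutive rounds:
>
> 1. **Draw** a uniformly random ordering $t_1,\dots,t_{3n}$ of its rounds, and independent actions $y^+,y^-\sim p_j$. Set $D=0$.
> 2. **Play** the rounds in time order.
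>    - In round $t_i$ with $i\le2n$, play a fresh sample from $p_j$. Record its outcome $u_i$ and its loss $r_i$.
>    - In round $t_i$ with $i>2n$, set $\alpha=\operatorname{clip}_{1/2}(D/(2n))$. Draw $\sigma\in\{\pm1\}$ with probability $(1-\sigma\alpha)/2$ and play $y^\sigma$. On observing loss $r$, add $\sigma r/(1-\sigma\alpha)$ to $D$.
> 3. **Obtain** weights $w(y)\in\mathbb R^n$ for all $y\in\mathcal S$ from the rule. They may depend only on $p_j$, $u_1,\dots,u_{2n}$ and $r_{n+1},\dots,r_{2n}$. They must satisfy $x(y):=\sum_{i\le n}w_i(y)u_i\in\mathcal B$.
> 4. **Compute**
> $$b(y)=\big(\|y-x(y)\|_1-\epsilon\big)_++\|w(y)\|_2^2,\qquad f_j(y)=\operatorname{clip}_2\Big(\sum_{i\le n}w_i(y)r_i-b(y)\Big).$$
> 5. **Update** $p_{j+1}\propto p_je^{-\eta f_j}$.
>
> Play arbitrarily in any remaining rounds.

Thus $y$ is evaluated through a proxy $x(y)$ built from actions that were actually executed. The bonus $b(y)$ covers the distance to the proxy and the variance of the estimate. We call the three groups of $n$ indices the *evaluation*, *pilot* and *betting* rounds, in that order.

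Call a batch *clean* if the channel is constant on it. Fix a clean batch, condition on the past, and take all moments $\langle\cdot\rangle$ and $\operatorname{Var}$ under $p_j$. The outcomes $u_1,\dots,u_{2n}$ are i.i.d. and **independent of the ordering**, because their conditional law is the same for every ordering. This is the key consequence of a fixed channel.

Let $\bar\ell$ be the average loss vector of the batch, and put
$$g=\frac1n\sum_{i\le n}\ell_{t_i},\qquad\mu=\langle z\rangle,\qquad V(\theta)=\operatorname{Var}(\theta\cdot z).$$
Note that $\mathbb E[g]=\bar\ell$. We measure the quality of the weights against a loss vector $\theta$ by
$$G(\theta,w)=\langle\theta\cdot x\rangle-2\eta\operatorname{Var}(\theta\cdot x)-2\langle b\rangle.$$
The *defect* of the batch is
$$\Gamma_j=\mathbb E\big[g\cdot\mu-8\eta V(g)-G(g,w)\big],$$
where this expectation includes the past.

**Lemma 9.** *For any channels and any weight rule, Algorithm 1 satisfies*
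$$\mathbb E[\mathrm{Reg}_T]\le\epsilon T+3n\sum_{j\text{ clean}}\Gamma_j+n\,(600\log N+21M+6)+\frac{T}{9n}.$$

The proof rests on two lemmas. The first shows that the estimates are optimistic up to $\epsilon$, and that they are not too small on average.

**Lemma 10.** *In a clean batch,*

- *(i) $\mathbb E[f_j(y)]\le\bar\ell\cdot y+\epsilon$ for every $y\in\mathcal S$;*
- *(ii) $\mathbb E[\langle f_j\rangle-\eta\operatorname{Var}(f_j)]\ge\mathbb E[G(g,w)]$.*

**Proof.** Condition further on $u_1,\dots,u_{2n}$ and $t_{n+1},\dots,t_{3n}$. This determines $g$ and $w$, and leaves the order of the evaluation rounds uniform. Fix $y$ and drop it from the notation. Let $s=\|w\|_2^2\le b$ and $\zeta=\sum_{i\le n}w_i(r_i-g\cdot u_i)$. By Lemma 1,
$$\mathbb E[\zeta]=0,\qquad\mathbb E[\zeta^2]\le2s,\qquad\text{and}\qquad f_j=\operatorname{clip}_2(g\cdot x-b+\zeta).$$

For (i), let $c=g\cdot y+\epsilon\ge-1$. The definition of $b$ gives $g\cdot x-b\le c-s$, so $f_j\le c+\max\{\zeta-s,-1\}$. Moreover,
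$$2\,\mathbb E\max\{\zeta-s,-1\}=\mathbb E|\zeta-s+1|-(s+1)\le\sqrt{(1-s)^2+2s}-(s+1)\le0.$$
Averaging over $g$ proves (i).

For (ii), since $g\cdot x\le1$, clipping lowers the value by at most $(\zeta-1)_+\le\zeta^2/4$. Hence $\mathbb E[f_j]\ge g\cdot x-\frac32b$. Also $|f_j-g\cdot x|\le|\zeta|+\min\{b,3\}$, which gives
$$\mathbb E(f_j-g\cdot x)^2\le4s+6b\le10b.$$
It follows that $\mathbb E\operatorname{Var}(f_j)\le2\operatorname{Var}(g\cdot x)+20\langle b\rangle$. The claim follows from $\frac32+20\eta\le2$. ∎

The second lemma shows that the bet earns the variance.

**Lemma 11.** *The learner's expected loss in a clean batch is at most $3n\,\mathbb E[g\cdot\mu-8\eta V(g)]+\frac13$.*

**Proof.** Condition on the ordering and on $y^\pm$. Let $\Delta_t=\frac12\ell_t\cdot(z(y^+)-z(y^-))\in[-1,1]$. Given the current value $\alpha_t$, a betting round has expected loss
$$\tfrac12\ell_t\cdot\big(z(y^+)+z(y^-)\big)-\alpha_t\Delta_t.$$
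The increment of $D$ in that round has mean $\Delta_t$ and second moment at most $1/(1-\alpha_t^2)\le4/3$.

Define the convex function $\Phi$ by $\Phi(0)=0$ and $\Phi'(D)=\operatorname{clip}_{1/2}(D/(2n))$. It equals $D^2/(4n)$ on $[-n,n]$, and $\Phi(D+a)\le\Phi(D)+\Phi'(D)a+a^2/(4n)$ for all $D,a$. Summing over the betting rounds and applying Jensen's inequality to the final value of $D$,
$$\mathbb E\sum_t\alpha_t\Delta_t\ \ge\ \mathbb E[\Phi(D)]-\frac13\ \ge\ \frac{(\sum_t\Delta_t)^2}{4n}-\frac13.$$

Let $g'$ be the average loss vector of the betting rounds. Averaging over $y^\pm$ turns the right side into $\frac n8V(g')-\frac13$. Since $g'$ and $g$ have the same law, the expected loss of the whole batch is at most
$$3n\,\bar\ell\cdot\mu-\frac n8\,\mathbb E[V(g)]+\frac13.$$
Finally, $8\eta\le1/24$. ∎

**Proof of Lemma 9.** Let $y^\star$ be the best action in hindsight, which is deterministic. Write $m_j=\mathbb E[\langle f_j\rangle-\eta\operatorname{Var}(f_j)]$. By Lemmas 10 and 11, a clean batch has expected loss at most $3n(m_j+\Gamma_j)+\frac13$, and it satisfies $\mathbb E[f_j(y^\star)]\le\bar\ell\cdot y^\star+\epsilon$.

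At most $M$ batches are not clean. For these, $|f_j|\le2$ shows that the loss is at most $3n(m_j+4)$ and that $f_j(y^\star)\le\bar\ell\cdot y^\star+3$. Each therefore costs at most $21n$ extra. Sum over batches and apply Lemma 2. The leftover rounds add at most $6n$. ∎

From now on we set
$$n=\Big\lceil\sqrt{dT/(\log N+M)}\Big\rceil.\tag{3}$$
We may assume $dT>\log N+M$, since otherwise $\mathrm{Reg}_T\le2T$ proves both theorems. Then $n\ge2$, and both $dT/n$ and the last two terms of Lemma 9 are $O(\sqrt{dT(\log N+M)})$. It remains to bound the defect.

### 4.2 Simple Approach via Balancing Weights

For $u\in\mathbb R^d$, define
$$\psi(u)=\min\Big\{\Big\|u-\sum_{i\le n}w_iu_i\Big\|_1+\|w\|_2^2\ :\ w\in\mathbb R^n,\ \sum_{i\le n}w_iu_i\in\mathcal B\Big\},\tag{4}$$
and let $\omega(u)$ be the minimizer. The objective is jointly convex and the feasible set does not depend on $u$. Thus $\psi$ is convex, and it is $1$-Lipschitz in $\ell_1$.

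Our first rule is $w(y)=\omega(y)$, with tolerance $\epsilon=0$. It solves one convex quadratic program per action per batch. The next lemma shows that the true means are cheap to represent, whatever the channel.

**Lemma 12.** *In a clean batch, $\mathbb E\langle\psi(z)\rangle\le2d/n$.*

**Proof.** Let $u_0$ be an independent copy of $u_1$. By convexity, $\mathbb E\langle\psi(z)\rangle\le\mathbb E[\psi(u_0)]$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{n+1}$ onto the row space of the matrix $[u_0,\dots,u_n]$. Then $u_0=\sum_{i=0}^n\Pi_{i0}u_i$ and $\sum_{i=0}^n\Pi_{i0}^2=\Pi_{00}\in[0,1]$. The weights $w_i=\Pi_{i0}$ for $1\le i\le n$ therefore satisfy
$$\sum_{i=1}^nw_iu_i=(1-\Pi_{00})u_0\in\mathcal B,\qquad\|w\|_2^2\le\Pi_{00}.$$
Hence $\psi(u_0)\le2\Pi_{00}$. By exchangeability, $\mathbb E[\Pi_{00}]=\mathbb E[\operatorname{Tr}\Pi]/(n+1)\le d/n$. ∎

**Lemma 13.** *For any weights with $x(y)\in\mathcal B$, let $e(y)=\|x(y)-z(y)\|_1$. Then for all $\theta\in[-1,1]^d$,*
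$$G(\theta,w)\ge\theta\cdot\mu-4\eta V(\theta)-2\langle e+b\rangle.$$

**Proof.** We have $\langle\theta\cdot x\rangle\ge\theta\cdot\mu-\langle e\rangle$. Since $e\le2$, we also have $\operatorname{Var}(\theta\cdot x)\le2V(\theta)+2\langle e^2\rangle\le2V(\theta)+4\langle e\rangle$. Substitute into $G$ and use $1+8\eta\le2$. ∎

**Proof of Theorem 4.** In a clean batch let $\delta(y)=\|z(y)-y\|_1$. Our rule gives $b=\psi(y)\le\delta+\psi(z)$ and $e\le\delta+b$. Thus $e+b\le3\delta+2\psi(z)$, and Lemmas 12 and 13 yield
$$\Gamma_j\le6\,\mathbb E\langle\delta\rangle+8d/n.$$
The evaluation and pilot rounds of the batch contribute $2n\,\mathbb E\langle\delta\rangle$ to $\mathbb E[C]$. Therefore $3n\sum_{j\text{ clean}}\Gamma_j\le9\,\mathbb E[C]+8dT/n$. Apply Lemma 9 with (3). ∎

### 4.3 Exact Approach via Max-Min Weights

The simple rule pays for the distortion several times, because its proxy may lie on the far side of $y$ from $z(y)$. The ideal weights $\omega(z(y))$ avoid this, but they depend on the unknown channel.

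We do not need to find the ideal weights. It suffices to find weights with nearly the same value of $G(g,\cdot)$, and the only unknown in this objective is $g$. We therefore optimize against the worst loss vector, penalized by its fit to the pilot rounds. Let
$$F(\theta)=\frac1n\sum_{i=n+1}^{2n}\Big[(\theta\cdot u_i-r_i)^2-\theta\cdot u_i\Big].$$
The linear term estimates $-\theta\cdot\mu$, so that $G$ is compared with the learner's own loss. Our second rule is
$$\hat w=\arg\max_w\ \min_{\theta\in[-1,1]^d}\big\{G(\theta,w)+F(\theta)\big\},\tag{5}$$
where $w$ ranges over all weights with $x(y)\in\mathcal B$ for every $y$. Since $p_j$ has full support, the objective is continuous and strongly concave in $w$, so it has a unique maximizer. We make no claim about the time needed to compute it.

**Lemma 14.** *If the channel of a clean batch is $\epsilon$-bounded, then rule (5) with tolerance $\epsilon$ has $\Gamma_j\le41d/n$.*

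**Proof.** Consider the ideal weights $w^\circ(y)=\omega(z(y))$. For them, $e+\|w^\circ\|_2^2=\psi(z)$ and $\|y-x\|_1\le\epsilon+e$. So both $e$ and $b$ are at most $\psi(z)$. The optimality of $\hat w$ and Lemma 13 give
$$G(g,\hat w)+F(g)\ \ge\ \min_\theta\big\{G(\theta,w^\circ)+F(\theta)\big\}\ \ge\ \min_\theta\big\{\theta\cdot\mu-4\eta V(\theta)+F(\theta)\big\}-4\langle\psi(z)\rangle.$$

Write $\theta=g+h$, so that $\|h\|_\infty\le2$. Below, sums over $i$ range over the pilot indices. Put $a_i=h\cdot u_i$ and $\xi_i=r_i-g\cdot u_i$. Let $a_0=h\cdot u_0$ for a fresh outcome $u_0$, and let $\mathbb E_0$ average over $u_0$ only. Then
$$F(\theta)-F(g)=\frac1n\sum_i(a_i^2-2a_i\xi_i-a_i),\qquad h\cdot\mu=\mathbb E_0[a_0],\qquad V(\theta)\le2V(g)+2\,\mathbb E_0[a_0^2].$$
Using $8\eta\le1/4$, we obtain
$$g\cdot\mu-8\eta V(g)-G(g,\hat w)\le4\langle\psi(z)\rangle+Z_1+Z_2,\tag{6}$$
where, with suprema over $\|h\|_\infty\le2$,
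$$Z_1=\sup_h\frac1n\sum_i\Big(2a_i\xi_i-\frac{a_i^2}2\Big),\qquad Z_2=\sup_h\Big\{\frac1n\sum_i\Big(a_i-\frac{a_i^2}2\Big)-\mathbb E_0\Big[a_0-\frac{a_0^2}4\Big]\Big\}.$$
As $h$ varies, the vector $(a_i)$ stays in a subspace of dimension at most $d$ that is determined by the pilot outcomes. Let $\Pi$ be the projection onto it.

*Bounding $Z_1$.* By (1), $Z_1\le\frac2n\|\Pi\xi\|_2^2$. Condition on the outcomes and fix a unit vector $v\in\mathbb R^n$. The number $v\cdot\xi$ is a linear form in the randomly ordered loss vectors. Pilot round $t_i$ has coefficient $v_iu_i$, and each betting round has coefficient zero. Each evaluation round has coefficient $-\frac1n\sum_iv_iu_i$, whose $\ell_1$ norm is at most $n^{-1/2}$.

These coefficients sum to zero, so Lemma 1 gives $\mathbb E(v\cdot\xi)^2\le2(1+1)=4$. Summing over an orthonormal basis of the subspace yields $\mathbb E[Z_1]\le8d/n$.

*Bounding $Z_2$.* Let $\varphi(a)=a-\frac38a^2$, which is $\frac52$-Lipschitz on $[-2,2]$. The expression inside $Z_2$ equals
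$$\frac1n\sum_i\Big(\varphi(a_i)-\mathbb E_0[\varphi(a_0)]-\frac{a_i^2+\mathbb E_0[a_0^2]}8\Big).$$
Replace $\mathbb E_0$ in the $i$th term by evaluation at an independent copy $u_i'$. By Jensen's inequality this can only increase the expected supremum. Swapping $u_i$ with $u_i'$ flips the sign of the difference of the $\varphi$ terms and preserves the quadratic terms. We may therefore insert independent signs $\sigma_i$ and split the supremum in two. By (2) and then (1),
$$\mathbb E[Z_2]\le\frac2n\,\mathbb E\sup_h\sum_i\Big(\sigma_i\varphi(a_i)-\frac{a_i^2}8\Big)\le\frac2n\,\mathbb E\sup_h\sum_i\Big(\frac52\sigma_ia_i-\frac{a_i^2}8\Big)\le\frac{25}n\,\mathbb E\|\Pi\sigma\|_2^2\le\frac{25d}n.$$

Taking expectations in (6) and using Lemma 12 gives $\Gamma_j\le(8+8+25)d/n$. ∎

**Proof of Theorem 3.** By Lemma 14, $3n\sum_{j\text{ clean}}\Gamma_j\le41dT/n$. Apply Lemma 9 with (3). ∎

## A Deferred Proofs

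### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Each term has mean zero. Let $\Sigma=\frac1m\sum_t(g_t-\bar g)(g_t-\bar g)^{\mathsf T}$. The covariance of $g_{\pi(i)}$ and $g_{\pi(k)}$ is $\Sigma$ if $i=k$, and $-\Sigma/(m-1)$ otherwise. The second moment therefore equals
$$\frac m{m-1}\sum_ia_i^{\mathsf T}\Sigma a_i-\frac1{m-1}\Big(\sum_ia_i\Big)^{\mathsf T}\Sigma\Big(\sum_ia_i\Big).$$
Drop the last term and use $a^{\mathsf T}\Sigma a\le\frac1m\sum_t(g_t\cdot a)^2\le\|a\|_1^2$. ∎

**Proof of Lemma 2.** Apply $e^a\le1+a+a^2$, valid for $|a|\le1$, to $a=-\eta(f_j-\langle f_j\rangle)$. This gives $\log\langle e^{-\eta f_j}\rangle\le-\eta\langle f_j\rangle+\eta^2\operatorname{Var}(f_j)$. The left sides sum to
$$\log\Big(\frac1N\sum_ye^{-\eta\sum_jf_j(y)}\Big)\ge-\log N-\eta\sum_jf_j(y^\star).$$
Rearranging proves the claim. ∎

### A.2 Proof of Theorem 5

We add one coordinate to a hypercube construction in the style of Dani et al. (2007). Let $k=d-2$ and
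$$\mathcal S=\Big\{\Big(\frac12,\frac x{4k},0\Big):x\in\{\pm1\}^k\Big\}.$$
The channel sets the last coordinate to $\epsilon$. Draw $v$ uniformly from $\{\pm1\}^k$, let $\Delta=k/(\pi\sqrt T)\le1$, and set $\ell_t=(\xi_t,\Delta v,1)$. Here the $\xi_t$ are i.i.d. with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. Then
$$\mathrm{Reg}_T=\epsilon T+\frac\Delta{2k}\sum_{t,i}\mathbb I\{x_{t,i}=v_i\}.$$

The feedback is equivalent to $\xi_t+\frac\Delta{2k}v\cdot x_t$, and flipping $v_i$ shifts it by $\Delta/k$. The square root of the density has a derivative of squared $L_2$ norm $\pi^2/4$. So, given the past, the Hellinger affinity of the two feedback laws is at least $1-\pi^2\Delta^2/(8k^2)=1-1/(8T)$.

By induction over rounds, the two transcripts have affinity at least $(1-1/(8T))^T\ge7/8$. Their total variation distance is thus at most $\sqrt{1-(7/8)^2}<1/2$. It follows that $\Pr(x_{t,i}=v_i)\ge1/4$ for all $t$ and $i$. The expected regret is at least $\epsilon T+\Delta T/8$, and some realization of the losses attains this bound. ∎

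### A.3 Proof of Theorem 6

**Decision sets.** Actions have the form $(\frac14,y,0)$, and we identify them with $y\in\mathbb R^k$. Draw $v$ uniformly from $\{\pm1\}^k$. Let $Q$ be the Euclidean ball of radius $\rho$ about the origin, and let
$$\mathcal S=\operatorname{conv}\big(Q\cup\{-\Delta v/k\}\big),$$
with the following parameters:

| | (a) | (b) | (c) |
|---|---|---|---|
| $\rho$ | $\epsilon/\lambda$ | $\epsilon/\sqrt k$ | $\epsilon/\lambda$ |
| $\Delta$ | $\rho\sqrt k$ | $\rho k/\lambda$ | $\rho k/\lambda$ |

In all cases $\|y\|_1\le\epsilon k\le\frac12$ on $\mathcal S$, and $c^\star:=\min_{y\in\mathcal S}v\cdot y\le-\Delta$. In case (a) we have $\mathcal S=Q$, so knowing $\mathcal S$ reveals nothing about $v$. We show that the expected regret is at least $\Delta T/2$.

**The fixed channel.** In case (b), let $\ell_t=(0,v,0)$. The channel sends every $y\in Q$ to $0$ and leaves all other points unchanged. It is $\epsilon$-bounded because $\rho\sqrt k=\epsilon$. Call an action *silent* if it lies in $Q$.

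**The changing channel.** In cases (a) and (c), draw independent uniform signs $s_t$ and independent $\xi_t$ uniform on $[-\epsilon,\epsilon]$. Let $\ell_t=(4\xi_t,v,s_t)$, and let the channel in round $t$ be
$$y\mapsto\Big(\tfrac14,\ y,\ -\epsilon s_t\operatorname{sign}(v\cdot y+\xi_t)\Big).$$
It is $\epsilon$-bounded. It also obeys the distortion constraint of Cohen et al. (2021), with $\epsilon_t=(4\epsilon,0,\dots,0)$ and $B=\epsilon^2T$.

With $c=v\cdot y$, the observed loss is $c+\xi_t-\epsilon\operatorname{sign}(c+\xi_t)$. Its mean is $c-\operatorname{clip}_\epsilon(c)\ge c^\star$. Call $y$ *silent* if $|c|\le\epsilon$.

For a silent action, $c+\xi_t$ is uniform on $[c-\epsilon,c+\epsilon]$. The distortion moves the part $(0,c+\epsilon]$ of this interval onto $(-\epsilon,c]$, and the part $[c-\epsilon,0)$ onto $[c,\epsilon)$. So the loss is exactly uniform on $[-\epsilon,\epsilon]$. Because of $s_t$, the last coordinate of the outcome is uniform on $\{\pm\epsilon\}$ and independent of the loss.

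In all three cases, then, the feedback for a silent action has a law that does not depend on $v$. A silent action has expected regret at least $\Delta$, and every action has nonnegative expected regret.

**Coupling.** Consider a reference run in which the oracle answers as it would for $Q$, for at most $q$ calls, and every action receives silent feedback. This run is independent of $v$. Call $u\in\mathbb R^k$ *typical* if $|v\cdot u|\le\lambda\|u\|_2$. Only the middle $k$ coordinates of a query matter, so we regard queries as vectors in $\mathbb R^k$. By Hoeffding's inequality, all queries and actions of the reference run are typical with probability at least $1-2(T+q)e^{-\lambda^2/2}=\frac12$.

For typical $u$ we have $|u\cdot\Delta v/k|\le\rho\|u\|_2$. (In case (a) this holds for all $u$.) Hence the minimizer of $u$ over $Q$ also minimizes it over $\mathcal S$, and we let the true oracle return that point.

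A typical action $y\in\mathcal S$ satisfies $\|y\|_2^2\le\max_{y'\in\mathcal S}y\cdot y'\le\rho\|y\|_2$, so it lies in $Q$. In cases (a) and (c) it also has $|v\cdot y|\le\lambda\rho=\epsilon$. Every typical action is therefore silent.

The true and reference runs can thus be coupled to agree until the first atypical vector is produced. So the action in each round is silent with probability at least $\frac12$, and the expected regret is at least $\Delta T/2$. Some realization of the adversary's randomness attains this bound. ∎

### A.4 Proof of Theorem 7

Write $\|y\|_\Lambda^2=y^{\mathsf T}\Lambda y$. Let $m=\lceil T^{1/4}\rceil$ and $\gamma=T^{-1/8}$. We may assume $m^3\le T$, since otherwise $T$ is bounded by a constant.

**Finding exploration actions.** Start with $\Lambda_1=I$. For $i=1,\dots,m$:

1. Draw $\theta_i\sim\mathcal N(0,\Lambda_i^{-1})$, and use two oracle calls to find $y^i\in\arg\max_{y\in\mathcal S}|\theta_i\cdot y|$.
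2. Play $y^i$ for $m^2$ rounds, and let $\bar u_i$ be the average outcome.
3. Set $\Lambda_{i+1}=\Lambda_i+\bar u_i\bar u_i^{\mathsf T}$.

Let $\Lambda=\Lambda_{m+1}$ and $\rho=\max_{y\in\mathcal S}\|y\|_{\Lambda^{-1}}\le1$. Let $e_i=\|\bar u_i-z(y^i)\|_1$. Given the history and $\theta_i$, we have $\mathbb E[e_i^2]\le d/m^2$. Since $\Lambda_i\preceq\Lambda$,
$$\sqrt{2/\pi}\ \mathbb E[\rho]\ \le\ \mathbb E|\theta_i\cdot y^i|\ \le\ \mathbb E\big[\|\theta_i\|_\infty(\epsilon+e_i)\big]+\mathbb E\big[\|\theta_i\|_{\Lambda_{i+1}}\|\bar u_i\|_{\Lambda_{i+1}^{-1}}\big].$$
Because $\Lambda_i\succeq I$, we have $\mathbb E\|\theta_i\|_\infty\le\sqrt{2\log(2d)}$ and $\mathbb E\|\theta_i\|_{\Lambda_{i+1}}^2\le d+\mathbb E\|\theta_i\|_2^2\le2d$. Also,
$$\sum_i\|\bar u_i\|_{\Lambda_{i+1}^{-1}}^2=\sum_i\Big(1-\frac{\det\Lambda_i}{\det\Lambda_{i+1}}\Big)\le\log\det\Lambda\le d\log(1+m).$$
Averaging over $i$ and applying Cauchy–Schwarz gives
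$$\mathbb E[\rho]\le\epsilon\sqrt{\pi\log(2d)}+\widetilde O(d/\sqrt m).\tag{7}$$

**The remaining rounds.** We use Follow the Perturbed Leader (FPL), which makes one oracle call per round. On a set of $\ell_1$ diameter $D$, against oblivious losses with $\|\hat\ell_t\|_1\le L$ and $|\hat\ell_t\cdot y|\le R$, its expected regret is $O(\sqrt{DLRT})$ (Kalai and Vempala, 2005).

In each round, with probability $1-\gamma$, play the action proposed by FPL and feed it $\hat\ell_t=0$. Otherwise play $y^i$ for a uniform $i$, observe the loss $r$, and feed it $\hat\ell_t=(m/\gamma)\,r\,\Lambda^{-1}\bar u_i$. These vectors are independent of the randomness of FPL and have Euclidean norm at most $m/\gamma$. Its regret on them is therefore $O(d^{1/4}m\sqrt T/\gamma)$.

To bound the bias, fix $y\in\mathcal S$ and let $w_i=\bar u_i^{\mathsf T}\Lambda^{-1}y$. Then
$$y=\Lambda^{-1}y+\sum_iw_i\bar u_i,\qquad\|\Lambda^{-1}y\|_2^2+\|w\|_2^2=\|y\|_{\Lambda^{-1}}^2\le\rho^2.$$
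Given the first phase, $\mathbb E[\hat\ell_t]\cdot y=\sum_iw_i\,\ell_t\cdot z(y^i)$. This differs from $\ell_t\cdot y$ by at most $\tau:=\sqrt d\,\rho+(\sum_ie_i^2)^{1/2}$, uniformly in $y$. Collecting terms,
$$\mathbb E[\mathrm{Reg}_T]\le2m^3+2\gamma T+\epsilon T+2T\,\mathbb E[\tau]+O(d^{1/4}m\sqrt T/\gamma).$$
Since $\mathbb E[\tau]\le\sqrt d\,\mathbb E[\rho]+\sqrt{d/m}$, the theorem follows from (7). ∎
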